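\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Supplementary Theorem}
\newtheorem{proposition}{Supplementary Proposition}

\title{One weighted gradient sum controls local Adam dispersion\\ in federated learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) of partial differential equations (PDEs), clients hold different solution fields, and their models separate during local training. Luo et al.\ bounded this separation from above and below for Adam with persistent moments. We give a simpler, self-contained proof of their theorem. Adding the momentum vectors of a round before making any error estimate leaves one weighted sum of gradients, and the bound follows from one identity estimated in one norm. No assumption is added, and the remainder is never larger than the original. At fixed momentum, its noise term grows as the square root of the number of local steps instead of linearly, and an explicit Adam run attains it. We also shorten the proofs of the other two theorems of that paper: the Dirichlet allocation law follows by counting pairs, and a stronger stationarity bound follows from a standard polarization argument.
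\end{abstract}

\noindent\textbf{Keywords:} federated learning, local Adam, client drift, Dirichlet allocation, solution-space heterogeneity

\section{Introduction}
Federated learning (FL) alternates local optimization with model averaging \cite{mcmahan}. Its sensitivity to unequal client data is often tested by distributing each class according to a Dirichlet draw \cite{hsu}. Luo et al.\ \cite{luo} carried this protocol over to partial differential equations (PDEs), with clusters of solution fields, called bins, in place of classes. Their theory contains three theorems. The first computes the imbalance created by the allocation, the second relates gradient disagreement to the dispersion of client models after a round of Adam \cite{adam}, and the third bounds stationarity over many rounds. We regard the dispersion theorem as the main one, because their statements about the effect of bin imbalance and bin correction on local updates are deduced from it.

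The only earlier proof of this theorem that we know is the original \cite[Supplementary Note~7]{luo}. It splits the momentum at every local step into four parts, estimates the error parts step by step, and recombines the estimates. A different accounting appears in the FedNova analysis of Wang et al.\ \cite{fednova}, where the displacement in a round is one linear combination of the sampled gradients. That analysis includes momentum that is reset in each round, and matrix-valued weights were later used for restarted adaptive methods \cite{adaptivity}.

We apply the accumulated weights of FedNova to bias-corrected Adam with retained moments. Each sampled gradient then enters the frozen-preconditioner update once, with a deterministic coefficient. This removes the inner layer of estimates from the original proof and improves the conclusion. For completeness, we also prove the other two theorems at full strength, keeping the numbering of \cite{luo}. No result of that paper is used in any proof.

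\section{Results}
\subsection{One coincidence probability determines allocation imbalance}
Suppose that $N$ examples, of which $N_b=N\pi_b$ lie in bin $b$, are allocated to $K$ clients at concentration $\alpha$. Let $\cH_u$ and $\cH_m$ be the population and finite-sample imbalances (Methods). Both are determined by the chance that two examples from one bin reach the same client. Supplementary Theorem~\ref{thm:allocation} gives
\begin{equation}\label{eq:allocation}
\E\cH_u=\kappa\sum_b\pi_b^2,\qquad
\E\cH_m=\frac{K-1}{N}+\kappa\sum_b\frac{N_b(N_b-1)}{N^2},\qquad
\kappa=\frac{K-1}{K\alpha+1}.
\end{equation}
The two terms of $\E\cH_m$ come from identical and distinct pairs of examples. Because $\alpha$ occurs only in $\kappa$, monotonicity and the large-$\alpha$ limit can be read off. One Beta moment replaces the three moments, the law of total variance and the differentiation used in \cite{luo}.

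\subsection{Summing before estimating gives the dispersion bound}
Consider $E$ local Adam steps at learning rate $\eta$. Let $D_{\mathrm{loc}}$ be the weighted variance of the resulting client models. Let $\cH_{Da}$ and $\cH_{Dm}$ be the variances of the starting gradients and retained moments, each multiplied by a reference preconditioner $\mat D$. The theorem of Luo et al.\ states that the client models are within root-mean-square distance $\cR$ of an explicit linear prediction, and that
\begin{equation}\label{eq:main}
\left|\sqrt{\E D_{\mathrm{loc}}}-\eta B_E\sqrt{\cH_{Da}}\right|
\leq\eta A_E\sqrt{\cH_{Dm}}+\cR,
\end{equation}
where
\begin{equation}\label{eq:R}
\cR=\eta E\delta_DM+\eta^2\overline d^{\,2}LM\frac{E(E-1)}2
+\eta\overline d\sigma_p\sum_{e=0}^{E-1}\Bigl(\sum_{j=0}^e w_{ej}^2\Bigr)^{1/2}.
\end{equation}
Here $w_{ej}$ is the weight of gradient $j$ in the momentum at step $e$. The weights are defined in Methods and the constants in Supplementary Note~2.

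Once the preconditioner is frozen, only the total weight $c_j=\sum_e w_{ej}$ of each gradient matters. Supplementary Theorem~\ref{thm:local} uses this to prove both assertions with $\cR$ replaced by
\begin{equation}\label{eq:Rstar}
\cR_*=\eta E\delta_DM+\eta^2\overline d^{\,2}LM\sum_{j=0}^{E-1}jc_j
+\eta\overline d\sigma_p\Bigl(\sum_{j=0}^{E-1}c_j^2\Bigr)^{1/2},
\end{equation}
which is at most $\cR$. Table~\ref{tab:proofs} compares the two arguments.

\begin{table}[!htbp]
\caption{Steps in the two proofs of the dispersion theorem. Weakening $\cR_*$ to the original $\cR$ takes two elementary inequalities for the weights.}\label{tab:proofs}
\centering\small
\begin{tabular}{p{.16\linewidth}p{.42\linewidth}p{.31\linewidth}}
\toprule
Step & Luo et al.\ \cite{luo} & Supplementary Note~2\\
\midrule
Decomposition & Four parts for each of $E$ momentum vectors & One identity for the round\\
Gradient drift & Double sum & Single sum\\
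Noise & $E$ overlapping martingale sums, joined by Minkowski's inequality & One orthogonal sum\\
Norms & Pathwise and mean-square bounds & One mean-square norm\\
Dispersion & Centring matrix and its contraction identity & Distance to a subspace\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The shorter argument gives a sharp noise term}
For a fixed momentum parameter $\beta_1$, the last sum in equation~\eqref{eq:R} grows linearly with $E$, whereas its replacement in equation~\eqref{eq:Rstar} is $O(\sqrt E)$. The new coefficient cannot be decreased (Supplementary Proposition~\ref{prop:sharp}). For short rounds the gain is moderate. With $E=5$ and $\beta_1=0.9$, as in the experiments of \cite{luo}, the late-training limit of the coefficient falls from $0.750$ to $0.637$.

\subsection{Polarization enlarges the admissible step size}
The stationarity theorem treats a round as a perturbed preconditioned gradient step of size $h_t$. Expanding the perturbation in the metric of the inverse preconditioner makes the Cauchy--Schwarz and Young estimates of \cite{luo} unnecessary. For smoothness constant $L_F$ and preconditioner eigenvalues in $[\underline d,\overline d]$, the admissible step grows from $\underline d/(4L_F\overline d^{\,2})$ to $1/(L_F\overline d)$. The coefficient of the error term is also more than halved (Supplementary Theorem~\ref{thm:stationarity}).

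\section{Discussion}
The original dispersion proof is elementary, and the simplification lies in the order of summation and estimation. The statement, the frozen preconditioner, the bound on the length of a step and the three sources of error are taken from Luo et al.\ \cite{luo}. The accumulated weights are those of \cite{fednova}, adapted to bias correction, and separating martingale noise from drift is standard in FL \cite{scaffold}. Our contribution is their combination into a one-identity proof, together with the smaller remainder and the example that attains it.

The two accompanying arguments also use known ideas. The coincidence probability is Simpson's index \cite{simpson}. Its Dirichlet expectation is classical and has recently been used for expert routing \cite{dirmoe}, while Dirichlet--multinomial moments are given by Mosimann \cite{mosimann}. The stationarity proof is that of Li et al.\ \cite[Lemma~2]{page}, written in a preconditioned metric. Ajalloeian and Stich give a related descent lemma for biased gradients \cite{biased}.

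The dispersion proof also shows which hypotheses matter. Sampled gradients need only be bounded in mean square, and noise at different steps need only be orthogonal. The second-moment recursion enters solely through the assumed bounds on the preconditioners. As in \cite{luo}, the result is informative only when those preconditioners stay close to a common reference, and we do not establish this for PDE training runs.

\section{Methods}
We follow the notation of \cite{luo} where possible. Unmarked norms are Euclidean for vectors and operator norms for matrices, and $0^0=1$.

\subsection{Allocation model}
Fix $K\geq2$, $\alpha>0$ and bin sizes $N_b\geq1$, with $N=\sum_bN_b$ and $\pi_b=N_b/N$. Each bin receives a vector $\mat R_{\cdot b}\sim\mathrm{Dirichlet}(\alpha,\ldots,\alpha)$ in $\R^K$. Given this vector, its examples independently choose client $k$ with probability $R_{kb}$, so the counts $\mat M_{\cdot b}=(m_{kb})_k$ are conditionally multinomial. The imbalances, before any adjustment of client sizes, are
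\begin{equation}
\cH_u=\frac1K\sum_{k,b}(K\pi_bR_{kb}-\pi_b)^2,\qquad
\cH_m=\frac1K\sum_{k,b}\Bigl(\frac{Km_{kb}}N-\pi_b\Bigr)^2.
\end{equation}

\subsection{Local Adam with retained moments}
Client $k$ has loss $F_k$ and weight $p_k>0$, where $\sum_kp_k=1$ and $F=\sum_kp_kF_k$. After $n\geq0$ earlier optimizer steps, it starts a round at $\vect\theta_{k,0}=\vect\theta$ with moments $\vect m_{k,0}$ and $\vect v_{k,0}\geq\vect0$ and a fixed correction $\vect r_k$. Let $E\geq1$, $\eta>0$, $\epsilon_{\mathrm A}>0$ and $0\leq\beta_1,\beta_2<1$. For $0\leq e<E$ and sampling noise $\vect\xi_{k,e}$, the updates are
\begin{equation}\label{eq:adam}
\begin{aligned}
\widetilde{\vect g}_{k,e}&=\nabla F_k(\vect\theta_{k,e})+\vect r_k+\vect\xi_{k,e},\\
\vect m_{k,e+1}&=\beta_1\vect m_{k,e}+(1-\beta_1)\widetilde{\vect g}_{k,e},
&\widehat{\vect m}_{k,e+1}&=\vect m_{k,e+1}/(1-\beta_1^{n+e+1}),\\
\vect v_{k,e+1}&=\beta_2\vect v_{k,e}+(1-\beta_2)\widetilde{\vect g}_{k,e}^{\odot2},
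&\widehat{\vect v}_{k,e+1}&=\vect v_{k,e+1}/(1-\beta_2^{n+e+1}),\\
\vect\theta_{k,e+1}&=\vect\theta_{k,e}-\eta\mat D_{k,e}\widehat{\vect m}_{k,e+1},
&\mat D_{k,e}&=\operatorname{diag}\bigl(\sqrt{\widehat{\vect v}_{k,e+1}}+\epsilon_{\mathrm A}\bigr)^{-1},
\end{aligned}
\end{equation}
with squares and roots taken in each coordinate.

\subsection{Momentum weights and dispersion measures}
For $0\leq j\leq e<E$, put
\begin{equation}
\lambda_e=\frac{\beta_1^{e+1}}{1-\beta_1^{n+e+1}},\qquad
w_{ej}=\frac{(1-\beta_1)\beta_1^{e-j}}{1-\beta_1^{n+e+1}},
\end{equation}
and set $w_{ej}=0$ for $j>e$. Sums over $e$ and $j$ run from $0$ to $E-1$. With $\vect w_e=(w_{ej})_j\in\R^E$, define
\begin{equation}
\vect c=\sum_e\vect w_e,\qquad A_E=\sum_e\lambda_e,\qquad
B_E=\sum_jc_j=\sum_e\frac{1-\beta_1^{e+1}}{1-\beta_1^{n+e+1}}.
\end{equation}
The corrected starting gradient is $\vect a_k=\nabla F_k(\vect\theta)+\vect r_k$. The variance of a family $(\vect x_k)_k$ is $\sum_kp_k\|\vect x_k-\sum_lp_l\vect x_l\|^2$, and $D_{\mathrm{loc}}$, $\cH_{Da}$ and $\cH_{Dm}$ are the variances of $(\vect\theta_{k,E})_k$, $(\mat D\vect a_k)_k$ and $(\mat D\vect m_{k,0})_k$.

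Luo et al.\ centre $\vect a_k$ at $\nabla F(\vect\theta)$, which gives the same $\cH_{Da}$. Indeed, their correction is either zero or a common matrix applied to $\vect\pi-\vect q_k$, where the client histograms satisfy $\sum_kp_k\vect q_k=\vect\pi$. In both cases $\sum_kp_k\vect r_k=\vect0$.

\section*{Additional information}
This work uses no data or code. Complete proofs follow the references as Supplementary Information.

\clearpage
\section*{Supplementary Information}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Note 1. Pair counting and allocation moments}
For a probability vector $\vect x\in\R^K$, let $\phi(\vect x)=K^{-1}\sum_k(Kx_k-1)^2=K\|\vect x\|^2-1$. The definitions in Methods read
\begin{equation}\label{eq:phi}
\cH_u=\sum_b\pi_b^2\,\phi(\mat R_{\cdot b}),\qquad
\cH_m=\sum_b\pi_b^2\,\phi(\mat M_{\cdot b}/N_b).
\end{equation}

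\begin{theorem}[Expected allocation imbalance]\label{thm:allocation}
Equation~\eqref{eq:allocation} holds, and its second formula is equivalent to $\E\cH_m=\kappa(\sum_b\pi_b^2+K\alpha/N)$. As $\alpha$ increases, $\E\cH_u$ decreases strictly. The quantity $\E\cH_m$ decreases strictly if some $N_b>1$ and is constant otherwise; its limit as $\alpha\to\infty$ is $(K-1)/N$.
\end{theorem}
\begin{proof}
Each $R_{kb}$ has the $\mathrm{Beta}(\alpha,(K-1)\alpha)$ law, whose second moment is $(\alpha+1)/[K(K\alpha+1)]$. Hence $\E\phi(\mat R_{\cdot b})=\kappa$.

Pick two examples of bin $b$ uniformly with replacement. They share a client with probability $\E\|\mat M_{\cdot b}/N_b\|^2$. They are the same example with probability $1/N_b$, and otherwise they share a client with probability $\E\|\mat R_{\cdot b}\|^2$. Therefore
\[
\E\phi(\mat M_{\cdot b}/N_b)=\frac{K-1}{N_b}+\Bigl(1-\frac1{N_b}\Bigr)\kappa.
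\]
Substitution in equation~\eqref{eq:phi} gives equation~\eqref{eq:allocation}. The equivalent form follows from $K-1-\kappa=K\alpha\kappa$, and the other claims hold because $\kappa$ decreases strictly to zero.
\end{proof}

\section*{Supplementary Note 2. Accumulated weights and local Adam dispersion}
\paragraph{Assumptions.}
Everything known at the start of the round, including the reference matrix $\mat D$, is held fixed, and expectations refer to sampling within the round. Let $\mathcal F_e$ be the history before step $e$. For all $k$ and $e$, assume almost surely that
\begin{enumerate}
\item[(i)] $\nabla F_k$ is $L$-Lipschitz on a set containing $\vect\theta$ and the local iterates;
\item[(ii)] $\|\widetilde{\vect g}_{k,e}\|\leq M$ and $\|\vect m_{k,0}\|\leq(1-\beta_1^n)M$;
\item[(iii)] $\E[\vect\xi_{k,e}\mid\mathcal F_e]=\vect0$ and $\E[\|\vect\xi_{k,e}\|^2\mid\mathcal F_e]\leq\sigma_k^2$;
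\item[(iv)] $\|\mat D\|\leq\overline d$, $\|\mat D_{k,e}\|\leq\overline d$ and $\|\mat D_{k,e}-\mat D\|\leq\delta_D$.
\end{enumerate}
Write $\sigma_p^2=\sum_kp_k\sigma_k^2$. These are the assumptions of \cite{luo}, except that $\mat D$ need not be diagonal or positive definite.

A symbol with its client index omitted denotes the whole family, on which matrices act client by client. Random families carry the Hilbert norm $\|\vect x\|_*=(\sum_kp_k\E\|\vect x_k\|^2)^{1/2}$.

\begin{theorem}[Endpoint error and two-sided dispersion bound]\label{thm:local}
Under (i)--(iv), with $\cR_*$ as in equation~\eqref{eq:Rstar},
\begin{equation}\label{eq:endpoint}
\vect\theta_{k,E}=\vect\theta-\eta\mat D(A_E\vect m_{k,0}+B_E\vect a_k)+\vect\zeta_k,
\qquad\|\vect\zeta\|_*\leq\cR_*,
\end{equation}
and
\begin{equation}\label{eq:dispersion}
\left|\sqrt{\E D_{\mathrm{loc}}}-\eta B_E\sqrt{\cH_{Da}}\right|
\leq\eta A_E\sqrt{\cH_{Dm}}+\cR_*.
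\end{equation}
Moreover, $\cR_*\leq\cR$, so both bounds hold with the original remainder in equation~\eqref{eq:R}.
\end{theorem}
\begin{proof}
By equation~\eqref{eq:adam}, the bias-corrected momentum is an average:
\begin{equation}\label{eq:average}
\widehat{\vect m}_{e+1}=\lambda_e\vect m_0+\sum_jw_{ej}\widetilde{\vect g}_j,
\qquad\lambda_e(1-\beta_1^n)+\sum_jw_{ej}=1.
\end{equation}
Thus $\|\widehat{\vect m}_{e+1}\|_*\leq M$, and each step has norm at most $\eta\overline dM$. By (i), the gradient change $\vect\Delta_{k,j}=\nabla F_k(\vect\theta_{k,j})-\nabla F_k(\vect\theta)$ satisfies $\|\vect\Delta_j\|_*\leq j\eta\overline dLM$.

Summing equation~\eqref{eq:average} gives $\sum_e\widehat{\vect m}_{e+1}=A_E\vect m_0+\sum_jc_j(\vect a+\vect\Delta_j+\vect\xi_j)$. Since $\vect\theta_E=\vect\theta-\eta\sum_j\mat D_j\widehat{\vect m}_{j+1}$, the error defined by equation~\eqref{eq:endpoint} obeys
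\begin{equation}\label{eq:identity}
-\frac{\vect\zeta}{\eta}
=\sum_j\Bigl[(\mat D_j-\mat D)\widehat{\vect m}_{j+1}+c_j\mat D\vect\Delta_j\Bigr]
+\mat D\sum_jc_j\vect\xi_j.
\end{equation}
The $j$th bracket has norm at most $\delta_DM+jc_j\eta\overline d^{\,2}LM$. By (iii), the $\vect\xi_j$ are martingale differences, hence orthogonal, so the last term has norm at most $\overline d\sigma_p\|\vect c\|$. Adding these bounds gives $\|\vect\zeta\|_*\leq\cR_*$.

Let $S(\vect x)$ be the distance from $\vect x$ to the subspace of random families on which all clients agree. It is a seminorm bounded by $\|\vect x\|_*$, and $S(\vect x)^2$ is the expected variance of $\vect x$, because the weighted mean minimizes squared deviation. The triangle inequality in equation~\eqref{eq:endpoint} gives $|S(\vect\theta_E)-\eta B_ES(\mat D\vect a)|\leq\eta A_ES(\mat D\vect m_0)+\cR_*$, which is equation~\eqref{eq:dispersion}.

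Finally, $\sum_jjw_{ej}\leq e$ for each $e$ and $\|\vect c\|\leq\sum_e\|\vect w_e\|$, so $\cR_*\leq\cR$.
\end{proof}

The matrix $\mat D_j$ may depend on $\vect\xi_j$, since only the fixed matrix $\mat D$ multiplies the orthogonal sum. No independence between clients is needed. Condition (ii) is used only through $\|\widetilde{\vect g}_j\|_*\leq M$ and $\|\vect m_0\|_*\leq(1-\beta_1^n)M$.

\section*{Supplementary Note 3. Size of the noise term and an Adam example}
This note is not needed for the preceding proof. From $1-\beta_1\leq1-\beta_1^{n+e+1}\leq1$ we obtain $w_{ej}\leq\beta_1^{e-j}$ for $j\leq e$, and $w_{ee}\geq1-\beta_1$. The noise coefficients of $\cR_*$ and $\cR$ therefore satisfy
\begin{equation}
\|\vect c\|\leq\frac{\sqrt E}{1-\beta_1},\qquad
\sum_e\|\vect w_e\|\geq(1-\beta_1)E.
\end{equation}
As $n\to\infty$, $w_{ej}\to(1-\beta_1)\beta_1^{e-j}$ for $j\leq e$ and $c_j\to1-\beta_1^{E-j}$, which gives the numerical values in Results.

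\begin{proposition}[Attainment of the noise term]\label{prop:sharp}
For every choice of $K,E,n$, Adam parameters and $\sigma>0$, there is an instance of (i)--(iv) with $\sigma_p=\sigma$ and $L=\delta_D=\cH_{Da}=\cH_{Dm}=0$ in which
\[
\|\vect\zeta\|_*=\cR_*,\qquad \sqrt{\E D_{\mathrm{loc}}}=\sqrt{1-1/K}\;\cR_*.
\]
\end{proposition}
\begin{proof}
Take a scalar parameter and $p_k=1/K$. At every step, each client independently samples one of the two losses $\pm\sigma\theta$ with equal probability. Then $F_k=0$, and the $\xi_{k,e}$ are independent signs multiplied by $\sigma$. Set $r_k=m_{k,0}=0$, $v_{k,0}=(1-\beta_2^n)\sigma^2$ and $M=\sigma$.

By induction, $\widehat v_{k,e+1}=\sigma^2$. Every preconditioner therefore equals $(\sigma+\epsilon_{\mathrm A})^{-1}$, which we take as both $\mat D$ and $\overline d$. Equation~\eqref{eq:identity} gives $\theta_{k,E}-\theta=\zeta_k=-\eta\overline d\sum_jc_j\xi_{k,j}$. These $K$ variables are independent, with mean zero and variance $\cR_*^2$, and both equalities follow.
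\end{proof}

\section*{Supplementary Note 4. Polarization and finite-horizon stationarity}
In this note, $\vect\theta_t$ is the global model at round $t$, $\vect\theta_0$ is fixed and $\vect g_t=\nabla F(\vect\theta_t)$. Given deterministic steps $h_t>0$ and symmetric reference matrices $\mat D_t$, the round error $\vect e_t$ is determined by
\begin{equation}
\vect\theta_{t+1}=\vect\theta_t-h_t(\mat D_t\vect g_t+\vect e_t).
\end{equation}
For local Adam, the choice $h_t=\eta_tE$ gives the round error of \cite{luo}.

\begin{theorem}[Pathwise stationarity bound]\label{thm:stationarity}
Let $F\geq F_*$, and let $\nabla F$ be $L_F$-Lipschitz on each segment $[\vect\theta_t,\vect\theta_{t+1}]$, with $L_F>0$. If $0\prec\underline d\,\mat I\preceq\mat D_t\preceq\overline d\,\mat I$ and $h_t\leq1/(L_F\overline d)$, then on every sample path
\begin{equation}\label{eq:stationarity}
\sum_{t<T}h_t\|\vect g_t\|^2\leq\frac{2(F(\vect\theta_0)-F_*)}{\underline d}
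+\frac1{\underline d^{\,2}}\sum_{t<T}h_t\|\vect e_t\|^2.
\end{equation}
\end{theorem}
\begin{proof}
Suppress $t$ and put $\vect s=\mat D\vect g+\vect e$. Expanding $\vect e^\top\mat D^{-1}\vect e$ with $\vect e=\vect s-\mat D\vect g$ gives
\[
2\vect g^\top\vect s=\vect g^\top\mat D\vect g+\vect s^\top\mat D^{-1}\vect s-\vect e^\top\mat D^{-1}\vect e
\geq\underline d\|\vect g\|^2+L_Fh\|\vect s\|^2-\|\vect e\|^2/\underline d.
\]
By smoothness,
\[
F(\vect\theta-h\vect s)-F(\vect\theta)\leq-h\vect g^\top\vect s+\frac{L_Fh^2}2\|\vect s\|^2
\leq-\frac h2\bigl(\underline d\|\vect g\|^2-\|\vect e\|^2/\underline d\bigr).
\]
Summing over $t<T$ and using $F\geq F_*$ proves the claim.
\end{proof}

Supplementary Theorem~3 of \cite{luo} is the expectation of equation~\eqref{eq:stationarity}, divided by $\sum_{t<T}h_t$, with $\underline d^{\,-2}$ replaced by the larger coefficient $2\underline d^{\,-1}(\underline d^{\,-1}+L_F\max_{t<T}h_t)$. Its hypothesis $h_t\leq\underline d/(4L_F\overline d^{\,2})$ implies ours because $\underline d\leq\overline d$, so that theorem follows.

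\end{document}
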